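\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}

\title{\bf A short proof of Xu's bound for the number of distinct eigenvalues of a perturbed matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\large Abstract}

\smallskip
For complex square matrices $A$ and $B$, X. Xu bounded the number of distinct eigenvalues of $A+B$ in terms of the corresponding number for $A$, the rank of $B$, and the defectivities of $A$ and $A+B$. We prove this bound in full by a single chain of two inequalities, with no partition of the spectra and no case distinction. The same chain yields the cases of equality and the refinement due to Wang and Wu.

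\medskip
\noindent{\bf Keywords:} Distinct eigenvalues; Low-rank perturbation; Geometric multiplicity; Defectivity

\section{Introduction}

A perturbation of low rank can move eigenvalues arbitrarily far, but the number of new eigenvalues that it creates is limited. Write $\Lambda(M)$ for the set of eigenvalues of a square matrix $M$, $|\Lambda(M)|$ for the size of this set, and $d(M)$ for the defectivity of $M$ (Definition~\ref{def:d}). For $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$, Farrell \cite[Theorem 1.3]{F}, motivated by Krylov methods, showed that
\begin{equation}\label{eq:F}
|\Lambda(C)|\le(\rank(B)+1)|\Lambda(A)|+d(A).
\end{equation}
Xu \cite[Theorem 3.1]{X} strengthened this to
\begin{equation}\label{eq:X}
|\Lambda(C)|\le(\rank(B)+1)|\Lambda(A)|+d(A)-d(C).
\end{equation}
Further refinements were given by Wang and Wu \cite{WW} and by Moon and Park \cite{MP}.

The proofs in \cite{F,X,WW} all count the old and the new eigenvalues of $C$ separately. Xu follows the algebraic multiplicities, geometric multiplicities and defectivities through both classes, and treats three cases according to whether a class is empty. Wang and Wu avoid these cases. They divide $\Lambda(A)\cup\Lambda(C)$ into three sets, convert sums over one set into sums over another by an auxiliary lemma, and then check the sign of a remainder.

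In this paper we show that no such separation is needed. Let $m_g(C,\lambda)$ be the nullity of $\lambda I-C$. The function $m_g(C,\lambda)-1$ is nonnegative exactly on $\Lambda(C)$, so its sum over $\Lambda(C)$ is at least its sum over any other finite set. Taking that set to be $\Lambda(A)$ and using the subadditivity of rank gives \eqref{eq:X} at once.

Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4, which the proof does not use, draws two more conclusions from the same argument.

\section{Preliminaries}

Let $M\in\mathbb{C}^{n\times n}$. For every $\lambda\in\mathbb{C}$, whether or not it is an eigenvalue, put
\[
m_g(M,\lambda):=n-\rank(\lambda I-M).
\]
For $\lambda\in\Lambda(M)$ this is the \emph{geometric multiplicity}, a positive integer, and for all other $\lambda$ it is zero. The \emph{algebraic multiplicity} $m_a(M,\lambda)$ is the order of vanishing of the characteristic polynomial at $\lambda$.

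\begin{definition}[{\cite[Definition 1.2]{F}}]\label{def:d}
The \emph{defectivity} of $M$ is
\[
d(M):=\sum_{\lambda\in\Lambda(M)}\bigl(m_a(M,\lambda)-m_g(M,\lambda)\bigr).
\]
\end{definition}

The algebraic multiplicities add up to $n$, so the definition says that
\begin{equation}\label{eq:d}
\sum_{\lambda\in\Lambda(M)}m_g(M,\lambda)=n-d(M).
\end{equation}

\section{Main result}

\begin{theorem}[Xu]\label{thm:main}
For all $A,B\in\mathbb{C}^{n\times n}$, the matrix $C=A+B$ satisfies
\[
|\Lambda(C)|\le(\rank(B)+1)|\Lambda(A)|+d(A)-d(C).
\]
\end{theorem}

\begin{proof}
Put $r=\rank(B)$. By \eqref{eq:d}, used in the first and last lines,
\begin{subequations}\label{eq:chain}
\begin{align}
n-d(C)-|\Lambda(C)|
&=\sum_{\lambda\in\Lambda(C)}\bigl(m_g(C,\lambda)-1\bigr)\notag\\
&\ge\sum_{\lambda\in\Lambda(A)}\bigl(m_g(C,\lambda)-1\bigr)\label{eq:a}\\
&\ge\sum_{\lambda\in\Lambda(A)}\bigl(m_g(A,\lambda)-r-1\bigr)\label{eq:b}\\
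&=n-d(A)-(r+1)|\Lambda(A)|.\notag
\end{align}
\end{subequations}
Here \eqref{eq:a} holds because $m_g(C,\lambda)-1$ is nonnegative on $\Lambda(C)$ and negative elsewhere, and \eqref{eq:b} holds because $\rank(\lambda I-C)\le\rank(\lambda I-A)+r$. Rearranging gives the theorem.
\end{proof}

\begin{remark}
Step \eqref{eq:b} and the evaluation of the last sum go back to Farrell \cite[(1.7), (1.8)]{F}. The first sum is the \emph{derogatory index} of $C$, introduced by Xu \cite[Definition 2.3]{X}. He noted that it equals $n-d(C)-|\Lambda(C)|$, and he deduced a lower bound for it from his theorem \cite[Corollary 4.1]{X}. Our contribution is to reverse this order: the change of summation set in \eqref{eq:a} bounds the index directly. This one step replaces the separate counts of old and new eigenvalues, which are used in \cite{F} even for the weaker bound \eqref{eq:F}.
\end{remark}

\section{Applications}

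Since \eqref{eq:chain} contains only two inequalities, the gap in \eqref{eq:X} can be read off exactly.

\begin{corollary}\label{cor:gap}
Let $A,B\in\mathbb{C}^{n\times n}$, $C=A+B$ and $r=\rank(B)$. The right side of \eqref{eq:X} exceeds the left side by
\begin{equation}\label{eq:gap}
\begin{split}
|\Lambda(A)\setminus\Lambda(C)|
&+\sum_{\lambda\in\Lambda(C)\setminus\Lambda(A)}\bigl(m_g(C,\lambda)-1\bigr)\\
&+\sum_{\lambda\in\Lambda(A)}\bigl(m_g(C,\lambda)-m_g(A,\lambda)+r\bigr).
\end{split}
\end{equation}
Hence equality holds in \eqref{eq:X} if and only if $m_g(C,\lambda)=m_g(A,\lambda)-r\ge1$ for every $\lambda\in\Lambda(A)$, and every other eigenvalue of $C$ has geometric multiplicity one.
\end{corollary}

\begin{proof}
The first line of \eqref{eq:gap} is the loss in \eqref{eq:a}, and the second is the loss in \eqref{eq:b}. All the terms are nonnegative, so the total is zero exactly when each term is zero.
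\end{proof}

\begin{remark}
Keeping only the terms with $\lambda\notin\Lambda(C)$ in the last sum of \eqref{eq:gap} gives the bound of Wang and Wu \cite[Lemma 2.3]{WW}. Discarding both sums gives \cite[Theorem 2.4]{WW}, namely
\[
|\Lambda(C)|\le(\rank(B)+1)|\Lambda(A)|+d(A)-d(C)-|\Lambda(A)\setminus\Lambda(C)|.
\]
\end{remark}

Any finite set can take the place of $\Lambda(A)$ in \eqref{eq:a} and \eqref{eq:b}. A suitable choice determines how large $|\Lambda(C)|+d(C)$ can be when $A$ and an upper bound for $\rank(B)$ are given.

\begin{corollary}\label{cor:best}
Fix $A\in\mathbb{C}^{n\times n}$ and an integer $r\ge0$. If $B\in\mathbb{C}^{n\times n}$ has rank at most $r$ and $C=A+B$, then
\begin{equation}\label{eq:best}
|\Lambda(C)|\le\sum_{\lambda\in\Lambda(A)}\min\{m_g(A,\lambda),\,r+1\}+d(A)-d(C).
\end{equation}
Equality holds for some $B$ of rank at most $r$.
\end{corollary}

\begin{proof}
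In \eqref{eq:a} and \eqref{eq:b}, sum over $\{\lambda:m_g(A,\lambda)>r+1\}$ instead of $\Lambda(A)$. This gives
\begin{equation}\label{eq:best2}
\sum_{\lambda\in\Lambda(C)}\bigl(m_g(C,\lambda)-1\bigr)\ge\sum_{\lambda\in\Lambda(A)}\max\{m_g(A,\lambda)-r-1,\,0\},
\end{equation}
which is equivalent to \eqref{eq:best} by \eqref{eq:d}.

For the second statement, note that an upper Hessenberg matrix $H$ with ones on its subdiagonal has $m_g(H,\lambda)\le1$ for all $\lambda$. Indeed, deleting the first row and last column of $\lambda I-H$ leaves a nonsingular triangular matrix. After a similarity we may take $A$ in rational canonical form, $A=F_1\oplus\cdots\oplus F_s$. Here $F_i$ is the companion matrix of a nonconstant monic polynomial $p_i$, written in this Hessenberg form, and $p_{i+1}$ divides $p_i$. Thus $\lambda\in\Lambda(F_i)$ exactly when $i\le m_g(A,\lambda)$.

Put $t=\min\{r+1,s\}$. Let $B$ have ones in the $t-1$ subdiagonal positions between consecutive blocks among $F_1,\dots,F_t$, and zeros elsewhere. Then $\rank(B)\le r$ and $C=H\oplus F_{t+1}\oplus\cdots\oplus F_s$, where $H$ is upper Hessenberg with ones on its subdiagonal. Also $H$ is block lower triangular with diagonal blocks $F_1,\dots,F_t$, so $\Lambda(H)=\Lambda(C)=\Lambda(A)$. For $\lambda\in\Lambda(A)$ we therefore have
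\[
m_g(C,\lambda)-1=\max\{m_g(A,\lambda)-t,\,0\}=\max\{m_g(A,\lambda)-r-1,\,0\},
\]
where the second equality uses $m_g(A,\lambda)\le s$. Hence \eqref{eq:best2} is an equality.
\end{proof}

\begin{remark}
In the first example of \cite{X}, $A$ is a Jordan block of order $n$ and $B$ has rank $r$ with $1\le r\le n-1$, while $|\Lambda(C)|=r+1$ and $d(C)=n-r-1$. There \eqref{eq:X} gives $2r+1$, and \eqref{eq:best} gives the exact value $r+1$.
\end{remark}

\begin{remark}
Joining companion blocks by a low-rank perturbation is a known device; see Merzel, Min\'a\v{c}, Nguyen and Pasini \cite[Proposition 3]{MMNP}. The possible changes of the invariant factors under a rank-one perturbation were described by Thompson \cite{T}. We include the two corollaries to illustrate the argument and claim no priority for their statements. In particular, we have not been able to consult the text of \cite{MP}, so our detailed comparisons of proofs and bounds are confined to \cite{F,X,WW}.
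\end{remark}

\begin{thebibliography}{9}

\bibitem{F} P. E. Farrell, The number of distinct eigenvalues of a matrix after perturbation, SIAM J. Matrix Anal. Appl., 37 (2016) 572--576; arXiv:1508.07633.

\bibitem{X} X. Xu, An improved upper bound for the number of distinct eigenvalues of a matrix after perturbation, Linear Algebra Appl., 523 (2017) 109--117; numbering as in arXiv:1607.00766.

\bibitem{WW} Y. Wang, G. Wu, Refined bounds on the number of distinct eigenvalues of a matrix after perturbation, arXiv:1612.08369 (2016).

\bibitem{MP} S. Moon, S. Park, Upper bound for the number of distinct eigenvalues of a perturbed matrix, Electron. J. Linear Algebra, 34 (2018).

\bibitem{MMNP} J. L. Merzel, J. Min\'a\v{c}, T. T. Nguyen, F. W. Pasini, Spectral perturbation by rank-$m$ matrices, arXiv:2306.10253 (2023).

\bibitem{T} R. C. Thompson, Invariant factors under rank one perturbations, Canad. J. Math., 32 (1980) 240--245.

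\end{thebibliography}

\end{document}
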